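# The Price of Loop-Freedom in Minimum Cost Multicast with Network Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-based algorithms for coded multicast keep the virtual flow to each receiver free of loops, but the coding subgraph formed by these flows may still contain loops. We ask what it costs to forbid them. We consider directed networks with $k\ge2$ receivers whose link costs are nonnegative multiples of one convex function. For the cost $F^p$ with $p>1$, the worst-case factor is exactly $k^p$, which separate unicasts already guarantee. For linear costs it is $\Theta(\sqrt k)$, which a tree guarantees. For every fixed $k$, it is NP-hard to achieve any smaller ratio in the first case, or to gain more than a constant factor in the second. When $k$ is part of the input and $p\ge1$, the cheapest loop-free subgraph is NP-hard to approximate within a fixed power of the network size. If the maximum of the virtual flows is replaced by their $\ell_n$ norm for a fixed $n>1$, the same statements hold with $k^{1-1/n}$ in place of $k$.

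## I. INTRODUCTION

The distributed routing algorithms of [1], [2] use blocked node sets to keep the traffic to each destination free of loops. Nothing is lost by this, since removing a loop of flow only lowers link loads.

With network coding [3], a multicast session is described by one virtual flow per receiver, and the load of a link is the largest virtual flow on it. The cheapest coding subgraph is then the solution of a convex program [4]. Xi and Yeh [5] approach this program with the routing variables of [1], replacing the maximum by an $\ell_n$ norm and giving each virtual session its own blocked sets. Each virtual flow is therefore loop-free. Their union need not be, and a loop assembled from pieces of different sessions cannot simply be cancelled.

Such loops affect the design of the code. The basic constructions process the network in topological order [6], while cyclic subgraphs call for codes with delays and memory [7], [8]. It is natural to want a single order of the nodes that all sessions respect. We ask how much this requirement can cost, and whether the cheapest subgraph that meets it can be found.

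It is known that loops can be necessary. Chern, Farnia and Özgür [9] study when an acyclic subnetwork suffices in Gaussian networks. They give a two-receiver example in which it halves the multicast capacity. A wired example with $k$ receivers is easy: join the source to every receiver, and join the receivers to one another by free links. The first receiver in any order must get everything directly from the source. This loses a factor $k$ in rate. However, it loses only $k^{p-1}$ under the cost $F^p$, and nothing under linear costs.

Two other lines of work are close. Bessy, Thomassé and Viennot [10] study how many pairs of nodes one ordering can connect by forward paths, without flows or costs. Zosin and Khuller [11], and Li and Laekhanukit [12], give networks in which trees cost much more than the coded optimum. These networks are acyclic, so loop-freedom costs nothing in them. We know of no earlier tight bound on the cost of loop-freedom, and of no inapproximability result for it.

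We answer both questions for directed networks whose link costs are multiples of a convex function $D$. Let $K=k^{1-1/n}$, so that $K=k$ in the exact model.

- If $D$ grows faster than linearly, the worst-case factor is exactly $\sup_y D(Ky)/D(y)$. This is $K^p$ for $D(F)=F^p$ with $p>1$.
- If $D$ is linear, the factor is $\Theta(\sqrt K)$ for each fixed $n>1$.
- Both factors are also thresholds of approximability for each fixed $k\geq2$, the first exactly and the second up to a constant.

The upper bounds use no coding. In the worst case, then, insisting on an acyclic subgraph gives up essentially all that coding offers.

For $D(F)=F^p$ with $p\ge1$ and unbounded $k$, we also show NP-hardness of approximation within a fixed power of the number of nodes. With linear costs in the exact model, this makes the problem much harder to approximate than its two neighbors. Unrestricted coding is a linear program, and the best tree can be approximated within $O(k^\epsilon)$ for every $\epsilon>0$ [13].

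Our main contribution is the lower bounds, and they build on several known ideas. The source of hardness is the two disjoint paths problem [14]. Placing copies of it at the crossings of a half-grid is an idea of Guruswami et al. [15]. The set systems used for linear costs come from [11] and from Alon, Moitra and Sudakov [16]. The upper bound for linear costs analyzes the two-level greedy method of [13]. For $n=\infty$ it is a bound on the integrality gap of the directed Steiner tree relaxation, and we claim no priority for that case.

## II. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph, with parallel links allowed. It has a source $s$ and a set $\mathcal W\subseteq\mathcal N\setminus\{s\}$ of $k\ge2$ receivers, all reachable from $s$. A *scheme* of rate $r$ gives each $w\in\mathcal W$ a nonnegative $s$–$w$ flow $f(w)$ of value $r$, called session $w$. The load of link $e$ is

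$$F_e=\Big(\sum_{w\in\mathcal W}f_e(w)^n\Big)^{1/n},\qquad 1<n\le\infty .$$

The case $n=\infty$ is the exact model $F_e=\max_w f_e(w)$. Finite $n$ gives the smoothed model of [4], [5]. Put

$$\theta=1-1/n,\qquad K=k^{\theta}.$$

By Hölder's inequality,

$$\sum_{w\in S}f_e(w)\le |S|^{\theta}F_e\qquad\text{for all } S\subseteq\mathcal W. \tag{1}$$

The cost of a scheme is $\sum_e c_eD(F_e)$, with weights $c_e\ge0$. The function $D:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, vanishes only at $0$, and is finite at some positive point. It is therefore nondecreasing and left-continuous. We call $D$ *superlinear* if $D(F)/F\to\infty$. This covers $F^p$ for $p>1$, and every cost that is infinite beyond a link capacity.

A link is *paid* if $c_e>0$ and *free* otherwise. A free link costs nothing at any load. Section IV-E shows that free links are only a convenience.

A scheme is *loop-free* if the links with $F_e>0$ contain no directed cycle. In such a scheme, each session is a sum of flows on simple paths from $s$ to its receiver.

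Let $C(r)$ be the least cost of a scheme of rate $r$, and $L(r)$ the least cost of a loop-free one. For given $k$, $n$ and $D$, the *price of loop-freedom* is

$$\rho=\sup \frac{L(r)}{C(r)},$$

taken over all networks, weights and rates with $0<C(r)<\infty$. We compare it with

$$\rho_D=\sup\Big\{\frac{D(Ky)}{D(y)}:\ 0<D(y)<\infty\Big\}.$$

## III. LOOP-FREE SCHEMES WITHOUT CODING

Two simple schemes give our upper bounds.

**Theorem 1:**

(a) For every $D$, we have $\rho\le\rho_D$. This ratio is guaranteed by separate unicasts along a minimum-cost single-commodity flow.

(b) For $D(F)=F$, we have $\rho\le (2^{1+\theta}/\theta)\sqrt K$, which is $4\sqrt k$ when $n=\infty$. This ratio is guaranteed by a tree that can be found in polynomial time.

Part (b) rests on the following lemma, in which $\mathrm{dist}$ denotes distance under the lengths $c_e$.

**Lemma 1:** Let $D(F)=F$, and let $T\subseteq\mathcal W$ have $t\ge1$ elements. Let $\lambda$ be the minimum of

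$$\frac1{|S|}\Big(|S|^{1/n}\,\mathrm{dist}(s,v)+\sum_{w\in S}\mathrm{dist}(v,w)\Big) \tag{2}$$

over all nodes $v$ and nonempty $S\subseteq T$. Then $\lambda\le 2^\theta\,t^{\theta/2-1}C(1)$.

*Proof:* Discard the nodes that cannot be reached from $s$. Let $\mu=t^{-\theta/2}$, and for $w\in T$ define

$$\pi_w(v)=\max\{0,\lambda-\mathrm{dist}(v,w)\},\qquad \phi_w(v)=\max\{\pi_w(v),\ \mu\,\mathrm{dist}(s,v)\}.$$

Let $S_v=\{w\in T:\pi_w(v)>\mu\,\mathrm{dist}(s,v)\}$. If $S_v$ is nonempty, the minimality of $\lambda$ gives

$$|S_v|^{1/n}\,\mathrm{dist}(s,v)\ \ge\ \sum_{w\in S_v}\pi_w(v)\ >\ |S_v|\,\mu\,\mathrm{dist}(s,v).$$

This forces $\mathrm{dist}(s,v)>0$ and $|S_v|<\sqrt t$. In particular $S_s$ is empty, so $\phi_w(s)=0$. Also $\phi_w(w)\ge\lambda$.

Along a link $e=(u,v)$, both $\pi_w$ and $\mathrm{dist}(s,\cdot)$ increase by at most $c_e$. Hence $\phi_w(v)-\phi_w(u)$ is at most $c_e$ for $w\in S_v$, and at most $\mu c_e$ for the other $w$. Take an optimal scheme of rate $1$. Hölder's inequality with exponents $n$ and $1/\theta$ yields

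$$\sum_{w\in T}f_e(w)\big(\phi_w(v)-\phi_w(u)\big)\le c_eF_e\big(|S_v|+t\mu^{1/\theta}\big)^\theta\le c_eF_e\,(2\sqrt t)^\theta .$$

Sum over all links. By flow conservation, the left side becomes $\sum_{w\in T}(\phi_w(w)-\phi_w(s))\ge t\lambda$. The right side becomes $(2\sqrt t)^\theta C(1)$. ∎

*Proof of Theorem 1:* (a) Consider single-commodity flows $g$ with supply $kr$ at $s$ and demand $r$ at every receiver. The sum of the sessions of an optimal scheme is such a flow. By (1) it is at most $KF^*$, where $F^*$ is the optimal load. So the minimum of $\sum_ec_eD(g_e)$ is at most $\rho_DC(r)$.

Take a minimizer, cancel its directed cycles, and decompose it into paths. Give session $w$ the paths that end at $w$. The resulting scheme is loop-free and has $F_e\le g_e$.

(b) By scaling, assume $r=1$. Start with $T=\mathcal W$. Choose $v$ and $S$ minimizing (2), send one unit to each $w\in S$ along shortest paths from $s$ to $v$ to $w$, remove $S$ from $T$, and repeat. For each $v$ and each size of $S$, the best set consists of the receivers nearest to $v$. So the procedure takes polynomial time.

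Let $g$ be the total flow sent. The function $g\mapsto g^{1/n}$, read as the indicator of $g>0$ when $n=\infty$, is nondecreasing, concave and subadditive. Lemma 1 therefore gives

$$\sum_ec_eg_e^{1/n}\le 2^\theta C(1)\sum_{t=1}^kt^{\theta/2-1}\le\frac{2^{1+\theta}}{\theta}\,k^{\theta/2}\,C(1).$$

Cancel the directed cycles of $g$. While its support contains an undirected cycle, push flow around that cycle until a link empties. By concavity, one of the two directions does not increase the left side.

The final support is a tree, and each session uses its unique path in that tree. The load of link $e$ is then $g_e^{1/n}$. ∎

## IV. NETWORKS THAT NEED LOOPS

We now show that these two schemes are essentially the best possible. The same constructions prove the lower bounds on $\rho$ and the hardness results.

### A. Junctions

A *junction* is a directed graph $H$ with nodes $u_1,v_1,u_2,v_2$, not necessarily distinct, that contains a path from $u_1$ to $v_1$ and a path from $u_2$ to $v_2$. It is *open* if these two paths can be chosen node-disjoint, and *closed* otherwise. A single node is a closed junction.

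Fortune, Hopcroft and Wyllie [14] proved that it is NP-complete to decide whether a directed graph has node-disjoint paths joining two given ordered pairs. The existence of each path separately is easy to test, so it is NP-complete to decide whether a junction is open.

Our networks contain many copies of one junction $H$. A path crosses a copy *in lane $i$* if it runs inside that copy from $u_i$ to $v_i$. Two paths that cross a closed copy in different lanes have a common node. All links below are free unless they are given a weight.

### B. Superlinear Costs

A *chain* of length $q$ consists of copies $H_1,\dots,H_q$ of $H$ and of $q$ further nodes called *ports*. Its links are as follows.

- For $h<q$, one link leads from $v_1$ of $H_h$ to $u_1$ of $H_{h+1}$.
- For $h<q$, one link leads from $v_2$ of $H_{h+1}$ to $u_2$ of $H_h$.
- Port $h$ has links to $u_1$ and $u_2$ of $H_h$.

The *left exit* is $v_2$ of $H_1$, and the *right exit* is $v_1$ of $H_q$. Every port reaches the right exit along lane 1 and the left exit along lane 2.

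**Lemma 2:** If $H$ is closed, then in any acyclic subgraph of a chain at most three ports reach both exits.

*Proof:* Otherwise there are two such ports $h$ and $h'$ with $h'\ge h+3$. In the subgraph, take a path $P$ from port $h$ to the right exit and a path $Q$ from port $h'$ to the left exit.

Consecutive copies are joined by only one link in each direction. Once $P$ has moved from a copy to the next one on its right, it cannot move back, since it would need the same link again. So $P$ crosses $H_{h+1}$ and then $H_{h+2}$, both in lane 1. Likewise $Q$ crosses $H_{h+2}$ and then $H_{h+1}$, both in lane 2.

The two paths therefore meet at a node $b$ of $H_{h+1}$ and at a node $b'$ of $H_{h+2}$. Now $P$ leads from $b$ to $b'$ and $Q$ leads back, contradicting acyclicity. ∎

We arrange chains of length $q$ in levels $1,\dots,k-1$, with $q^{k-1-j}$ chains at level $j$. Let the receivers be $w_1,\dots,w_k$.

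- The source has a link of weight 1 to each of the $N=q^{k-1}$ ports of level 1.
- Every left exit of level $j$ has a link to $w_j$.
- For $j<k-1$, the right exits of level $j$ have links to the ports of level $j+1$, one to each port.
- The right exit of the single chain at level $k-1$ has a link to $w_k$.

**Lemma 3:** Let $D$ be superlinear, $0<D(y)<\infty$ and $0<B<D(Ky)$. There is a $q$, independent of $H$, such that at rate $r=Nk^{-1/n}y$ this network satisfies $C(r)\le ND(y)$ and

$$L(r)\le ND(y)\ \text{ if $H$ is open},\qquad L(r)>NB\ \text{ if $H$ is closed}.$$

*Proof:* Let every session send $k^{-1/n}y$ on every paid link, so that each paid link has load $y$. Session $w_j$ takes right exits at the levels below $j$ and, if $j<k$, the left exit at level $j$. This scheme costs $ND(y)$. If $H$ is open, use a fixed pair of disjoint paths in each copy. The two lanes of each chain are then disjoint paths, and the scheme is loop-free.

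Now let $H$ be closed. Choose $\epsilon\in(0,Ky)$ with $D(Ky-\epsilon)>B$. By superlinearity, there is an $M>0$ with

$$F\le M+\frac{\epsilon}{2KB}\,D(F)\qquad\text{for all }F\ge0. \tag{3}$$

Take $q\ge 6kKM/\epsilon$, and suppose that some loop-free scheme costs at most $NB$.

Call a paid link *shared* if at least two sessions use it. Each paid link determines one port at every level, namely the port reached by always taking right exits. Suppose that $w_j$ and $w_{j'}$ share the link, with $j<j'$. Both sessions pass through its port at level $j$, and they leave that chain by different exits.

By Lemma 2, at most a fraction $3/q$ of the ports of a level reach both exits. All ports of a level are determined by equally many paid links. Hence at most $3kN/q$ links are shared.

The sessions put a total of $kr=NKy$ on the paid links. An unshared link carries a total of $F_e$, and by (1) a shared link carries at most $KF_e$. Thus

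$$kr\le\sum_{e\text{ paid}}F_e+K\sum_{e\text{ shared}}F_e . \tag{4}$$

By (3), the last term is at most $3kKMN/q+\epsilon N/2\le\epsilon N$. The average load of the paid links is therefore at least $Ky-\epsilon$. By Jensen's inequality the cost is at least $ND(Ky-\epsilon)>NB$, a contradiction. ∎

### C. Linear Costs

With linear costs, a scheme can put all its flow on one paid link of the preceding network at no extra cost. We need a different device: a link that many sessions can share, but only by forming loops.

A *relay* of size $m$ has entries $a_1,\dots,a_m$, exits $w_1,\dots,w_m$, and one paid link $(\sigma,\tau)$ of weight 1. It contains a copy $H_{g,h}$ of $H$ for each point of the triangle $1\le h<g\le m$. We call $g$ the row and $h$ the column. The remaining links are as follows.

- *Row $g$* leads from $a_g$ through $H_{g,g-1},H_{g,g-2},\dots,H_{g,1}$ to $\sigma$. Its links enter each copy at $u_1$ and leave at $v_1$.
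- *Column $h$* leads from $\tau$ through $H_{m,h},H_{m-1,h},\dots,H_{h+1,h}$ to $w_h$. Its links enter each copy at $u_2$ and leave at $v_2$.

Row 1 is the single link $(a_1,\sigma)$, and column $m$ is the single link $(\tau,w_m)$.

**Lemma 4:** For each $i$, the relay has a path from $a_i$ to $w_i$, and every such path uses $(\sigma,\tau)$. If $H$ is open, these $m$ paths can be chosen with acyclic union. If $H$ is closed, an acyclic subgraph contains such a path for at most one $i$.

*Proof:* Row $i$, the paid link and column $i$ give a path from $a_i$ to $w_i$. If $H$ is open, all rows and columns can be routed disjointly except at $\sigma$ and $\tau$, and their union with the paid link is acyclic.

A path from $a_i$ that avoids the paid link visits only copies in columns less than $i$. It cannot reach $w_i$, which is entered only through column $i$.

Now let $H$ be closed, and suppose that an acyclic subgraph contains paths for both $i$ and $j$, where $j<i$. It then contains the paid link, a path $P$ from $a_i$ to $\sigma$, and a path $Q$ from $\tau$ to $w_j$. It suffices to show that $P$ and $Q$ have a common node $b$, since $\tau\to b\to\sigma\to\tau$ is then a closed walk.

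The copies visited by each of $P$ and $Q$ form a lattice path in which every step lowers $g$ or $h$ by one. Prolong the lattice path of $P$ indefinitely at both ends along rows, and that of $Q$ along columns. All added points lie outside the triangle. Those of $P$ have $g\le m$, and have $h\le0$ or $h\ge i$. Those of $Q$ have $g>m$ or $h=j$. So the prolonged paths can meet only inside the triangle.

Each prolonged path has exactly one point on each line $g+h=t$. Let $\Delta_t$ be the row of $Q$'s point minus the row of $P$'s point. Then $\Delta_t$ is positive for large $t$, is negative for very negative $t$, and changes by at most one per step. There are two cases.

*Case 1:* $\Delta_t=\Delta_{t-1}=0$ for some $t$. Then $P$ and $Q$ use the same link between two copies, so they have a common node.

*Case 2:* No two consecutive values vanish. Then $(\Delta_{t+1},\Delta_t,\Delta_{t-1})=(1,0,-1)$ for some $t$. At their common point, $P$ arrives and leaves along a row, while $Q$ arrives and leaves along a column. They cross that copy in different lanes, so again they have a common node. ∎

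Relays are combined according to a *matching system*. This consists of a finite set $\mathcal A$, sets $Z(a)\subseteq\mathcal W$ of size at most $z$ for $a\in\mathcal A$, and a partition of the pairs $(a,w)$ with $w\notin Z(a)$ into *groups*. We require

$$w'\in Z(a)\quad\text{for any two distinct pairs $(a,w)$ and $(a',w')$ of a group.} \tag{5}$$

In particular, such pairs have $a\ne a'$ and $w\ne w'$.

The network of a matching system has a link $(s,a)$ of weight $\omega\ge z^\theta$ for each $a\in\mathcal A$, and a free link $(a,w)$ for each $w\in Z(a)$. For each group $\{(a_1,w_1),\dots,(a_m,w_m)\}$, it has a relay with entries $a_1,\dots,a_m$ and exits $w_1,\dots,w_m$. Define

$$V=\omega k^{1/n}|\mathcal A|+\sum_{\text{groups}}m^{1/n},$$

where $m$ is the size of the group.

**Lemma 5:** For $D(F)=F$ and $r=|\mathcal A|$, this network satisfies $C(r)\le V$ and

$$L(r)\le V\ \text{ if $H$ is open},\qquad L(r)\ge k|\mathcal A|\ \text{ if $H$ is closed}.$$

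*Proof:* Let each session $w$ send one unit through each $a\in\mathcal A$. The unit continues directly to $w$ if $w\in Z(a)$, and otherwise through the relay of the group containing $(a,w)$. This scheme costs $V$. By Lemma 4, it can be made loop-free if $H$ is open.

Let $H$ be closed, and decompose a loop-free scheme into paths. Their total flow is $k|\mathcal A|$. Consider a path of session $w$ that begins with the link $(s,a)$.

If $w\in Z(a)$, charge the path to $(s,a)$. By (1), the flow charged to this link is at most $z^\theta F_{sa}\le\omega F_{sa}$.

If $w\notin Z(a)$, the path runs through a relay from an entry $a_i=a$ to an exit $w_j=w$. Condition (5) forces $i=j$, so the path uses the paid link of that relay. Charge it to this link. By Lemma 4, all paths charged to one relay belong to a single session. Their flow is therefore at most the load of its paid link.

Every link costs at least the flow charged to it, so the scheme costs at least $k|\mathcal A|$. ∎

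### D. Tightness and Hardness

We can now match the bounds of Theorem 1.

**Theorem 2:** Let $k\ge2$ and $1<n\le\infty$.

(a) If $D$ is superlinear, then $\rho=\rho_D$. In particular, $\rho=K^p$ for $D(F)=F^p$ with $p>1$, and $\rho=\infty$ if $D$ is infinite beyond a finite capacity.

(b) If $D(F)=F$, then $\frac12\sqrt K<\rho\le(2^{1+\theta}/\theta)\sqrt K$.

*Proof:* Theorem 1 gives the upper bounds. For the lower bounds, let $H$ be a single node.

(a) Given $0<\gamma<\rho_D$, choose $y$ with $0<\gamma D(y)<D(Ky)$. Lemma 3 with $B=\gamma D(y)$ gives $L(r)/C(r)>\gamma$.

(b) We use the set system of [11]. Let $z=\lfloor\sqrt k\rfloor$, let $\mathcal A$ consist of the $z$-subsets of $\mathcal W$, and put $Z(a)=a$. Each $(z+1)$-subset $S$ gives the group $\{(S\setminus\{w\},w):w\in S\}$, which satisfies (5). There are $|\mathcal A|(k-z)/(z+1)$ groups, each of size $z+1$. With $\omega=z^\theta$,

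$$\frac{V}{k|\mathcal A|}=\Big(\frac zk\Big)^\theta+\frac{k-z}{k}\,(z+1)^{-\theta}<\frac2{\sqrt K}. \tag{6}$$

Lemma 5 completes the proof. ∎

Replacing the single node by an arbitrary junction turns these gaps into hardness results. We say that $L$ is *hard within $\gamma$* if it is NP-hard to distinguish $L(r)\le V$ from $L(r)>\gamma V$, where $V>0$ is a threshold specified with the instance.

**Theorem 3:** Fix $1<n\le\infty$.

(a) For fixed $k\ge2$ and fixed superlinear $D$, $L$ is hard within every constant $\gamma<\rho_D$.

(b) For fixed $k\ge2$ and $D(F)=F$, $L$ is hard within $\frac12\sqrt K$.

(c) If $k$ is part of the input and $D(F)=F^p$ for a fixed $p\ge1$, then $L$ is hard within $|\mathcal N|^{\theta/1000}$.

*Proof:* We reduce from deciding whether a junction $H$ is open.

(a) Choose $y$ and $B$ as in Theorem 2(a). By left-continuity, we may first lower $y$ slightly so that the rate in Lemma 3 is rational. That lemma gives the required gap, with a constant number of copies of $H$.

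(b) The inequality in (6) is strict, so it survives raising $\omega$ slightly to a rational number. Apply Lemma 5, again with a constant number of copies of $H$.

(c) We need a matching system of polynomial size, and adapt the coding construction of [16]. We use Hoeffding's bound [17]: a sum of $t$ independent fair bits deviates from $t/2$ by at least $\eta t$, in a given direction, with probability at most $e^{-2\eta^2t}$.

Let $k=2^\ell$ be the least power of two that exceeds both the size of $H$ and a sufficiently large constant. Let $\mathcal A$ and $\mathcal W$ be two copies of $\{0,1\}^\ell$, with Hamming distance $d$. Put

$$Z(a)=\{w:\ |d(a,w)-\ell/2|>\ell/20\}.$$

By Hoeffding's bound, we may take $z=2ke^{-\ell/200}$.

A pair $(a,w)$ with $w\notin Z(a)$ consists of opposite corners of a unique subcube, whose dimension $t$ lies in $[0.45\ell,0.55\ell]$. Color each subcube of such a dimension greedily, so that distinct points at distance at most $\ell/10$ get different colors. Since $\ell/10\le t/4$, the number of colors is at most the size of a ball of radius $t/4$. This is at most

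$$2^te^{-t/8}\le2^te^{-\ell/20}.$$

A group consists of the opposite pairs $(a,w)$ of one subcube in which $a$ has a given color. Two distinct pairs of a group satisfy

$$d(a,w')=t-d(a,a')<0.45\ell,$$

so (5) holds.

Each subcube accounts for $2^t$ of the $k^2$ pairs. Hence there are at most $k^2e^{-\ell/20}$ groups, and Hölder's inequality gives $\sum m^{1/n}\le k^2e^{-\theta\ell/20}$. Taking $\omega=\lceil z^\theta\rceil\le2z^\theta$, we obtain

$$V\le 5k^2e^{-\theta\ell/200},\qquad\text{so}\qquad \frac{k|\mathcal A|}{V}\ge\frac{k^{\theta/200}}5 .$$

Groups have size at most $k$, so there are at most $k^3$ copies of $H$ and $|\mathcal N|=O(k^4)$. For large $k$ the gap exceeds $2|\mathcal N|^{\theta/1000}$. Lemma 5 now proves the case $p=1$.

For $p>1$, let $F_e^*\in[1,k]$ be the load of paid link $e$ in the scheme of cost $V$ from Lemma 5. This load does not depend on $H$. Change the weight of $e$ from $c_e$ to $c_e(F_e^*)^{1-p}$. Under the cost $F^p$, that scheme still costs $V$. If $H$ is closed, Jensen's inequality shows that every loop-free scheme costs

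$$\sum_{e\text{ paid}}c_eF_e^*\Big(\frac{F_e}{F^*_e}\Big)^p\ \ge\ V\Big(\frac{\sum_ec_eF_e}{V}\Big)^p\ \ge\ V\Big(\frac{k|\mathcal A|}{V}\Big)^p .$$

The gap is thus no smaller than before. Rounding the weights to rationals loses at most a factor of two. ∎

### E. Variants of the Model

*Identical links.* The model of [5] has strictly increasing costs on all links. Theorems 2, 3(a) and 3(b) remain true when every weight equals 1.

To see this, scale the rational weights in our networks to integers. Replace each link of weight $c>0$ by a path of $Rc$ links. Replace each free link by $J$ parallel paths of two links, where $J=N$ for Lemma 3 and $J=1$ for Lemma 5.

A loop-free scheme in the new network induces one in the old network with at most $1/R$ times its cost. Conversely, spread the schemes exhibited above evenly over the parallel paths. They then cost $R$ times their old cost, plus a bounded amount per former free link. Taking $R$ to be a large multiple of the number of links preserves every strict gap.

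*Throughput.* Under link capacity constraints, the cycle cancellation in Theorem 1(a) gives a loop-free scheme with at least $1/K$ of the maximum rate. Now give the paid links of Section IV-B unit capacity, and leave the other links unconstrained. An open junction allows the loop-free rate $Nk^{-1/n}$. With a closed junction, (4) bounds the loop-free rate by $N(1+3kK/q)/k$. For fixed $k\ge2$, the maximum loop-free rate is therefore NP-hard to approximate within any constant less than $K$.

*Elastic demand.* For $D(F)=F^p$, we have $C(r)=C(1)r^p$ and $L(r)=L(1)r^p$. With utility $\log r$ and no binding limit on the rate, loop-freedom divides the optimal admitted rate by $(L(1)/C(1))^{1/p}$. By Theorem 2, the supremum of this factor is $K$ for every $p>1$, and is $\Theta(\sqrt K)$ for $p=1$ and fixed $n$.

## V. CONCLUSION

Keeping each virtual session loop-free costs nothing, but keeping the whole coding subgraph loop-free can be very expensive in a directed network. For superlinear costs, we found the exact worst-case factor and showed that it is NP-hard to guarantee anything better than separate unicasts do. For linear costs, we proved the corresponding statements for trees, up to a constant factor. An algorithm that approaches the coded optimum on all directed networks must therefore let its sessions order the nodes differently, and its code must handle the resulting loops.

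Two questions remain open. The constant for linear costs lies between $1/2$ and $4$ in the exact model, and we have not determined it. We also do not know the price for superlinear costs when every link has a reverse link with the same cost function.
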